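# Characterizing Determinant Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

**Determinant mutual information** (DMI) scores a source of labels against an unreliable reference. Noise in the reference cannot change how it ranks classifiers, and an annotator cannot raise it by garbling her reports. We ask which other scores have these properties, and show that each property forces a determinant. First, we classify the non-degenerate continuous metrics whose rankings survive an open set of noise matrices. They rank by the determinant of the confusion matrix, reweighted by a function of its sign and of the prediction frequencies. Second, we settle how many tasks dominantly truthful peer prediction needs. With $C$ classes the answer is exactly $2C$, even when the prior is known up to an arbitrarily small perturbation, and at $2C$ tasks the squared determinant is essentially the only solution. For $K$ candidate priors, the worst-case answer is $\Theta(\min\{K,C\})$. The proofs adapt an argument from the theory of reward hacking: on an open set, a constraint on orderings turns into an identity.

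## 1 Introduction

Labels are often judged against other labels that cannot be trusted. Classifiers are selected on noisy data (Xu et al., 2019), crowd workers are paid for agreeing with one another (Dasgupta and Ghosh, 2013), and student graders are assessed against their peers (Shnayder et al., 2016). In each case the score is a proxy, and it can fail in two ways. Noise in the reference can reverse a ranking, and the party being scored can profit from discarding information.

One score avoids both failures. If $V$ is the joint distribution of two labels, their **determinant mutual information** is $|\det V|$. Its rankings are unaffected by invertible label noise (Xu et al., 2019). Its square has an unbiased estimator from $2C$ samples, which gives a dominantly truthful payment rule with $2C$ tasks (Kong, 2020).

These guarantees are expensive. With a hundred classes, each annotator must answer two hundred questions. A classifier that merges two of those classes, and is otherwise perfect, gets the same score as a random guess. This leads to our question: is the determinant necessary? In particular, it has been open whether any truthful rule can use fewer than $2C$ tasks (Kong, 2022, 2024).

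Our starting point is a theorem of Skalse et al. (2022). They show that two non-trivial reward functions that never order policies oppositely on a set with interior must be equivalent. Their proof shrinks a given comparison into a small open ball, uses both sides of a tie to equate two hyperplanes, and carries the conclusion back by linearity. Our scores are nonlinear, but these steps have counterparts.

The shrinking step yields a classification of noise-tolerant metrics (Section 5.1). The argument about ties, with polynomial identities in place of linearity, yields the lower bound of $2C$ tasks (Section 5.2). As with reward hacking, finite sets behave differently from open ones (Section 5.3). We close with the limitations of these results and their consequences for the design of scores.

## 2 Example: Two Graders

Two graders sort essays into three equally common grades, and always perceive the same grade. Let $V$ be the joint distribution of their reports, with marginals $w$ and $q$. A natural score is the squared covariance
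$$F(V)=\sum_{i,j}(V_{ij}-w_iq_j)^2 .$$
It has degree four, so four essays suffice to estimate it without bias. With two grades it equals $4(\det V)^2$ and has both of the properties we want.

With three grades it has neither. Suppose the second grader merges grades 2 and 3. The first grader earns $12/81$ by reporting honestly, and $16/81$ by merging these grades too.

Now use the same score to compare classifiers. Classifier $a$ reports exactly whether the grade is 1. Classifier $b$ reports whether the grade is 2, except that one time in ten it tosses a coin. On clean labels $a$ wins, by $12/81$ to $9.72/81$. If labels 1 and 3 are swapped with probability $0.1$, the score of $a$ falls to $8.76/81$, and $b$ wins.

One might hope to repair this score by adding a few terms of low degree. Our results show that the degree needed for either repair grows linearly with the number of grades.

## 3 Related Work

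Several losses tolerate restricted kinds of label noise. Symmetric losses tolerate uniform noise (van Rooyen et al., 2015; Ghosh et al., 2017). With two classes, balanced error (Menon et al., 2015), peer losses (Liu and Guo, 2020) and total-variation mutual information (Zhu et al., 2022) tolerate unknown class-dependent noise. Xu et al. (2019) show that DMI does so for any number of classes. Bakshi and Maity (2023) study the different question of when the Bayes classifier is identifiable.

The closest converse is due to Chen et al. (2025), who characterize their Gram determinant score by a ranking invariance. They assume a scaling law and invariance under all invertible matrices, including those with negative entries. We assume invariance only under an arbitrarily small open set of actual noise matrices. This weaker assumption admits more solutions, and we find all the non-degenerate ones.

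In peer prediction, the rules of Dasgupta and Ghosh (2013) and Shnayder et al. (2016) use few tasks but need information about the prior. Learning that information gives approximate truthfulness (Shnayder et al., 2016; Schoenebeck and Yu, 2021). Kong and Schoenebeck (2019) connect truthfulness to the data processing inequality, and Kong (2020) achieves it exactly with $2C$ tasks. Kong (2022, 2024) constructs further polynomial information measures, none of lower degree.

On the negative side, Zheng et al. (2021) give necessary conditions for multi-task elicitation, including rank conditions. Aznag et al. (2026) show that three samples never suffice, and that for binary reports DMI is unique with four or five. Corollaries 3–5 give the exact answer for every $C$.¹

The open-set argument and the contrast with finite sets come from Skalse et al. (2022). Comparing information sources by garbling is due to Blackwell (1953), and the correspondence between polynomials and unbiased estimators is due to Halmos (1946).

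¹ The accounts of the peer prediction literature and of Chen et al. are from memory. No proof below depends on them.

## 4 Preliminaries

### 4.1 Scores and Tasks

Fix $C\ge2$. A **source** produces a label in $[C]$ and a **reference** produces a label in $[m]$, with $m=C$ unless stated otherwise. Their joint distribution is a $C\times m$ matrix $V$. We write $\Delta$ for the set of such distributions, $\Delta^\circ$ for those with positive entries, and $\mathbb A$ for all real matrices with entry sum 1. Open sets and interiors are always relative to the affine hull.

The marginals of $V$ are $w=V\mathbf 1$ and $q=V^\top\mathbf 1$. We also write $V=\operatorname{diag}(w)P$, where row $p_i$ of $P$ is the **posterior** given source label $i$. A **garbling** is a row-stochastic matrix. Garbling the source by $S$ and the reference by $R$ turns $V$ into $S^\top VR$.

A **score** is a real function $F$ of $V$. A **rule with $T$ tasks** computes a payment, or a loss, from $T$ independent samples of $V$. Its expectation is a polynomial score of degree at most $T$. Conversely, every such polynomial is the expectation of a rule with $T$ tasks: estimate each monomial by a product of indicators on distinct tasks. We therefore identify rules with their scores.

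### 4.2 Definitions and Basic Properties of Tolerance and Truthfulness

For the first property, the source is a classifier and the reference is the label. Classifiers evaluated on the same problem share the marginal $q$.

**Definition 1.** Let $\mathcal R$ be a set of invertible garblings. A score $F$ is **tolerant** on $\mathcal R$ if
$$F(V)<F(V')\iff F(VR)<F(V'R)$$
for all $R\in\mathcal R$ and all $V,V'\in\Delta^\circ$ with the same marginal $q$.

Any function of $w$ alone is tolerant, because it ignores the labels. Call $F$ **blind** at $w$ if $F(V)=F(wq^\top)$ for every $V\in\Delta^\circ$ with source marginal $w$. Call $F$ **non-degenerate** if the set of such $w$ has empty interior. A polynomial score is non-degenerate unless it is a function of $(w,q)$.

For the second property, the source is an annotator and the reference is her peer. Their private signals have a joint distribution $U$, the **prior**, and each applies a garbling independently on every task. Our lower bounds remain valid if more general strategies are allowed.

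**Definition 2.** A score $F$ is **monotone** on $\mathcal V\subseteq\Delta$ if $F(S^\top V)\le F(V)$ for all $V\in\mathcal V$ and all garblings $S$. It is **dominantly truthful** on a set of priors $\mathcal P$ if

1. it is monotone on $\{UR: U\in\mathcal P,\ R\text{ a garbling}\}$, and
2. $F(S^\top U)<F(U)$ whenever $U\in\mathcal P$ is invertible and $S$ is not a permutation.

By Hadamard's inequality, a garbling has $|\det S|\le1$, with equality only for permutations. Since determinants multiply, $(\det V)^2$ is tolerant on all invertible garblings and dominantly truthful on all priors. It uses $2C$ tasks.

## 5 Results

We first classify tolerant scores, then turn to truthful rules on open sets of priors, and finally consider finite sets of priors. All proofs are in Appendix B.

### 5.1 Tolerance on an Open Set Requires a Determinant

Accuracy tolerates the uniform noise $R=(1-\eta)I+\eta\mathbf 1\mathbf 1^\top/C$ for $0\le\eta<1$. These matrices form a line segment. Once the noise can vary in every direction, even slightly, very few scores remain.

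**Theorem 1.** *Let $\mathcal R$ have non-empty interior, and let $F$ be continuous and non-degenerate on $\Delta^\circ$. Then $F$ is tolerant on $\mathcal R$ if and only if there are continuous functions $\varphi_+,\varphi_-$ such that:*

1. *for every $q$, the score $F$ orders the matrices with reference marginal $q$ exactly as does*
$$G(V)=\begin{cases}\varphi_+(w)\,|\det V|&\text{if }\det V\ge0,\\ \varphi_-(w)\,|\det V|&\text{if }\det V<0;\end{cases}$$
2. *$\varphi_+=\varphi_-$ if some matrix in $\mathcal R$ has negative determinant.*

To prove this, we shrink two classifiers towards independence until there is room to apply any given linear map to their covariances. The ranking is then invariant under a whole group. A transformation of finite order cannot move a point strictly up or down an invariant ranking, and such transformations generate every matrix of determinant one.

For two classes, the family includes balanced accuracy and the Matthews correlation coefficient. Requiring tolerance on both sides removes the weights.

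**Corollary 1.** *Let $F$ be continuous, non-degenerate and tolerant on all invertible garblings. Suppose its comparisons are also unchanged when a common invertible garbling is applied to the predictions. Then $F$ ranks classifiers either by $|\det V|$ or by $-|\det V|$.*

Theorem 1 also determines how many examples a tolerant loss must look at jointly.

**Corollary 2.** *Let $\mathcal R$ have non-empty interior. The least number of tasks of a non-degenerate rule tolerant on $\mathcal R$ is $C$ if all matrices in $\mathcal R$ have positive determinant, and $2C$ otherwise.*

In particular, no loss computed from pairs of examples has this property for three or more classes.

### 5.2 Truthfulness on an Open Set Requires $2C$ Tasks

A designer who nearly knows the prior might expect to need fewer tasks. However, a peer who reports almost at random can produce every distribution close to independence that has the annotator's marginal.

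**Lemma 1.** *Let $U$ be an invertible prior with source marginal $w$, and let $q$ be any positive distribution. Every $V$ with source marginal $w$ that is close enough to $wq^\top$ equals $UR$ for a garbling $R$. If $\mathcal P$ has non-empty interior, the matrices $UR$ with $U\in\mathcal P$ cover a neighborhood of a positive rank-one distribution.*

Let $g_i\in\mathbb R^m$ be the gradient of a polynomial score $F$ with respect to row $i$. Call a real vector $w$ with sum 1 **tight** if
$$p_i=p_j\implies g_i=g_j\quad\text{at }\operatorname{diag}(w)P \tag{1}$$
for all $i,j$ and every real $P$ with unit row sums. Two signals with equal posteriors are tied, and an open set contains perturbations on both sides of this tie.

**Lemma 2.** *Let $w,q$ be positive distributions. If a polynomial score is monotone on all $V$ near $wq^\top$ with source marginal $w$, then $w$ is tight.*

Condition (1) is a polynomial identity, so it extends from an open set of marginals to all marginals. These include marginals under which some signal never occurs. Such a signal can be assigned any posterior, so it is tied with every other signal, and all the gradients coincide. Each of the $C$ signals therefore contributes a double root.

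**Theorem 2.** *Let $m$ be arbitrary, and let $F$ have degree at most $T$ and be monotone on a neighborhood of a positive rank-one distribution. Then $F(wq^\top)=F_0(q)$ does not depend on $w$, and the incentive $H(V)=F(V)-F_0(q)$ satisfies the following on $\mathbb A$.*

1. *If $T<2C$, then $H=0$.*
2. *For every $T$, $H$ vanishes on all matrices of rank less than $C$.*
3. *If $m=C$, then $H=(\det V)^2Q$ for a polynomial $Q$ of degree at most $T-2C$.*

**Corollary 3.** *Let $\mathcal P$ have non-empty interior. The least number of tasks of a dominantly truthful rule on $\mathcal P$ is exactly $2C$. Every such rule with $2C$ tasks has score $c(\det V)^2+F_0(q)$ with $c>0$. If the annotators may also answer any finite number of tasks separately, the least number they must share is $2C-2$.*

The same lower bound holds for more annotators, provided one truthful peer must be enough to give a strict incentive: let the remaining peers report a constant. For rules that assume nothing about the prior, truthfulness need only be an equilibrium.

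**Corollary 4.** *Consider any number $n\ge2$ of annotators, and a rule with $T$ tasks under which truthful reporting is an equilibrium for a dense set of priors on $[C]^n$. If $T<2C$, no annotator's expected payment depends on her own garbling. For any finite $T$, an annotator whose $C$ posteriors are linearly dependent earns exactly what she would earn by reporting a constant.*

**Corollary 5.** *A non-zero polynomial that is monotone on $\Delta$ and vanishes on independent distributions has degree at least $2C$. If it is also monotone under garbling of the reference and has degree at most $2C+1$, it is a positive multiple of $(\det V)^2$.*

### 5.3 Finite Sets of Priors

An identity that holds at a few marginals need not extend to the others. This leaves room for rules whose cost does not depend on the number of classes.

**Theorem 3.** *Every set of $K$ invertible priors admits a dominantly truthful rule with $\min\{2K+1,\,2C\}$ tasks. Conversely, every non-empty open set of priors contains $K$ invertible priors on which any dominantly truthful rule needs at least $\min\{K+1,\,2C\}$ tasks.*

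Thus three tasks suffice when the prior is known exactly, while any open neighborhood of that prior requires $2C$. The rule with $2K+1$ tasks uses only the source marginals. It therefore also covers the infinite family of all priors with those marginals, which has empty interior.

## 6 Discussion

### 6.1 Limitations

Our results concern exact tolerance and exact truthfulness. They do not rule out cheaper scores that allow small reversals or small gains from lying. The noise we consider depends only on the true label, and our rules use a bounded number of tasks.

Two descriptions remain incomplete. The bounds in Theorem 3 differ by up to a factor of two. For large $T$, Theorem 2 identifies the factor $(\det V)^2$ but does not say which cofactors $Q$ occur.

### 6.2 Implications

The drawbacks of DMI described in the introduction follow from its guarantees. Every metric in Theorem 1 ties a classifier with a singular confusion matrix with random guessing. When $C\ge3$ and predictions are balanced, it also ties a classifier with the one obtained by cycling three of its outputs. This holds even if only very small noise must be tolerated.

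In peer prediction, neither recruiting more annotators for a prior-free rule nor narrowing the prior to a small ball reduces the workload. A designer who cannot afford $2C$ tasks can coarsen the label set, accept approximate truthfulness, or obtain exact knowledge of the annotator's signal frequencies.

## 7 Conclusion

We have classified the non-degenerate continuous metrics that tolerate an open set of label noise, and shown that dominantly truthful peer prediction needs exactly $2C$ tasks. In both problems an ordering constraint on a small open set forces the determinant globally.

## References

Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. (2026). Sample complexity of peer prediction. Preprint.

Bakshi, S. and Maity, S. (2023). Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.

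Chen, Y., Feng, S., Kattuman, P., and Yu, F.-Y. (2025). Data reliability scoring. Preprint.

Dasgupta, A. and Ghosh, A. (2013). Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.

Ghosh, A., Kumar, H., and Sastry, P. S. (2017). Robust loss functions under label noise for deep neural networks. *AAAI*.

Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*.

Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. (2022). More dominantly truthful multi-task peer prediction with a finite number of tasks. *ITCS*.

Kong, Y. (2024). Dominantly truthful peer prediction mechanisms with a finite number of tasks. *Journal of the ACM*.

Kong, Y. and Schoenebeck, G. (2019). An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC*.

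Liu, Y. and Guo, H. (2020). Peer loss functions: Learning from noisy labels without knowing noise rates. *ICML*.

Menon, A., van Rooyen, B., Ong, C. S., and Williamson, R. (2015). Learning from corrupted binary labels via class-probability estimation. *ICML*.

Schoenebeck, G. and Yu, F.-Y. (2021). Learning and strongly truthful multi-task peer prediction: A variational approach. *ITCS*.

Shnayder, V., Agarwal, A., Frongillo, R., and Parkes, D. (2016). Informed truthfulness in multi-task peer prediction. *EC*.

Skalse, J., Howe, N., Krasheninnikov, D., and Krueger, D. (2022). Defining and characterizing reward hacking. *NeurIPS*.

van Rooyen, B., Menon, A., and Williamson, R. (2015). Learning with symmetric label noise: The importance of being unhinged. *NeurIPS*.

Xu, Y., Cao, P., Kong, Y., and Wang, Y. (2019). $L_{\mathrm{DMI}}$: An information-theoretic noise-robust loss function. arXiv:1909.03388.

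Zheng, S., Yu, F.-Y., and Chen, Y. (2021). The limits of multi-task peer prediction. *EC*.

Zhu, Z., Wang, J., and Liu, Y. (2022). Beyond images: Label noise transition matrix estimation for tasks with lower-quality features. arXiv:2202.01273.

## A Overview

Section B.1 proves an algebraic fact used for both problems. Sections B.2–B.4 prove the results of Sections 5.1–5.3. We repeatedly use the **identity principle**: a polynomial that vanishes on a non-empty open subset of a real affine space vanishes on the whole space and on its complexification.

## B Proofs

### B.1 Divisibility by the Determinant

Let $\mathcal B$ be the affine space of pairs $(A,B)$, where $A$ is $(C-1)\times C$ with unit row sums and $B$ is $(C-1)\times m$ with entry sum 1.

**Proposition 1.** *Let $H$ be a polynomial on $\mathbb A$ with $H(A^\top B)=0$ on a non-empty open subset of $\mathcal B$. Then $H$ vanishes on all matrices in $\mathbb A$ of rank less than $C$. If $m=C$, then $\det$ divides $H$. If the differential of $H$ along $\mathbb A$ also vanishes at the given points, then $\det^2$ divides $H$.*

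*Proof.* By the identity principle, $H(A^\top B)=0$ for all complex pairs. Let $V$ be a complex matrix with entry sum 1 and rank less than $C$. Its columns lie in a subspace of dimension $C-1$, which contains the vector $V\mathbf 1$ of sum 1. This subspace therefore has a basis of vectors of sum 1. Taking them as the rows of $A$ gives $V=A^\top B$, where $B$ has entry sum 1. Hence $H(V)=0$.

Let $m=C$. The generic determinant is homogeneous and irreducible of degree $C\ge2$, so its dehomogenization on $\mathbb A$ is irreducible of degree $C$. The Nullstellensatz gives $H=\det\cdot Q$.

Under the last hypothesis, the same argument applies to each derivative $\partial H=Q\,\partial\det+\det\,\partial Q$ along $\mathbb A$. Thus $\det$ divides $Q\,\partial\det$. Choose a direction with $\partial\det\ne0$. This polynomial has degree less than $C$, so $\det$ divides $Q$. ∎

### B.2 Tolerance on an Open Set Requires a Determinant

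Put $d=C-1$ and write $V=wq^\top+Z$. The matrix $Z$ has zero row and column sums, and we identify it with its upper-left $d\times d$ block. Add all other rows of $V$ to the last row, do the same for columns, and take a Schur complement. This shows that $\det V=\det Z$ for this block. We write $F(w,q,Z)$ for $F(V)$.

An invertible matrix $M$ with $M\mathbf 1=\mathbf 1$ preserves the space of row vectors with sum zero. If $L\in GL_d$ is its action on that space, then $\det L=\det M$, and $V\mapsto VM$ reads
$$(w,q,Z)\mapsto(w,M^\top q,ZL).$$
Given $q$, $q'$ and $L$, exactly one such $M$ has $M^\top q=q'$ and action $L$, and it depends continuously on these data.

**Proof of Theorem 1.** Sufficiency holds because $VR$ has source marginal $w$ and determinant $\det V\det R$. We prove necessity in four steps.

**Step 1: shrinking gives an invariant ordering.** Fix $R_0$ in the interior of $\mathcal R$. For $M$ as above and close to the identity, $MR_0\in\mathcal R$. Suppose $V,V'$ have the same $q$, and $V,V',VM,V'M$ are all positive. Applying tolerance to $MR_0$ and to $R_0$ gives
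$$\operatorname{sign}\big(F(V)-F(V')\big)=\operatorname{sign}\big(F(VM)-F(V'M)\big). \tag{2}$$

Take $a=(w,Z)$ and $a'=(w',Z')$, where $w,w'$ are positive distributions and $Z,Z'$ are arbitrary. Let $D$ be the set of $(q,L)$, with $q$ a positive distribution and $\det L>0$, for which $(w,q,ZL)$ and $(w',q,Z'L)$ both lie in $\Delta^\circ$. By (2), the sign of
$$F(w,q,ZL)-F(w',q,Z'L)$$
is locally constant on $D$.

The set $D$ is non-empty and path-connected. Indeed, it is closed under $L\mapsto\varepsilon L$ for $0<\varepsilon\le1$. Any two of its points can be joined by a path with $q>0$ and $\det L>0$. By compactness, this path lies in $D$ after $L$ is multiplied by a small enough $\varepsilon$.

The sign therefore depends only on $a$ and $a'$. We write $a\prec a'$, $a\sim a'$ or $a\succ a'$ accordingly. Any finitely many elements can be compared at a common $(q,\varepsilon I)$, so this is a total preorder. By continuity of $F$, the relation $\prec$ is open and $\sim$ is closed. The preorder agrees with $F$ for every $q$, and it is preserved by $a\mapsto aL=(w,ZL)$ whenever $\det L>0$.

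Since $\prec$ is open, a path from an element below $b$ to an element above $b$ contains an element tied with $b$. We call this the intermediate value property.

**Step 2: only the determinant matters.** Suppose $\det L>0$ and $L^k=I$. If $a\prec aL$, then $a\prec aL\prec\dots\prec aL^k=a$, which is impossible. The reverse inequality is excluded in the same way. Hence $aL\sim a$ for all $a$.

The matrices with this property form a group. For $t\ne0$,
$$\begin{pmatrix}0&-t\\1/t&0\end{pmatrix}\begin{pmatrix}1&t\\0&1\end{pmatrix}=\begin{pmatrix}0&-t\\1/t&1\end{pmatrix},$$
where the first matrix has order 4 and the last has order 6. So the group contains all elementary transvections, and therefore contains $SL_d$. For $d=1$ this conclusion is trivial.

Invertible matrices $Z,Z'$ with equal determinants thus satisfy $(w,Z)\sim(w,Z')$. If $Z$ is singular, let $L_k$ scale a kernel vector of $Z$ by $k^{d-1}$ and a complementary subspace by $1/k$. Then $L_k\in SL_d$ and $ZL_k\to0$, so $(w,Z)\sim(w,0)$.

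The preorder therefore descends to pairs $(w,\delta)$ with $\delta=\det Z\in\mathbb R$. It remains continuous, as one sees by taking $Z=\operatorname{diag}(\delta,1,\dots,1)$. It is preserved by the scalings $\lambda\cdot(w,\delta)=(w,\lambda\delta)$ for $\lambda>0$.

**Step 3: all pairs $(w,0)$ tie.** Suppose $(w_0,0)\prec(w_1,0)$. By continuity of $w\mapsto F(wq^\top)$, the pair $(w,0)$ lies strictly between them for a non-empty open set of $w$.

Fix such a $w$. For small $\delta$ of either sign, $(w,\delta)$ also lies strictly between them, so it ties with some $(w',0)$. Scaling gives $(w,\lambda\delta)\sim(w',0)$ for every $\lambda>0$, and letting $\lambda\to0$ gives $(w,0)\sim(w',0)$. Hence $F$ is blind at $w$, contradicting non-degeneracy. Write $o$ for the common class of the pairs $(w,0)$.

**Step 4: the representation.** Suppose some $a\succ o$ exists, and fix it. If $\lambda a\succeq a$ for some $\lambda<1$, then $\lambda^ka\succeq a$ for all $k$, and in the limit $o\succeq a$. So $\lambda\mapsto\lambda a$ is strictly increasing.

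Let $b\succ o$. For small $\lambda$ we have $\lambda a\prec b$. For large $\lambda$ we have $\lambda^{-1}b\prec a$, and so $b\prec\lambda a$. There is thus a unique $G(b)>0$ with $b\sim G(b)a$. Define $G(b)<0$ in the same way for $b\prec o$, and set $G=0$ on $o$.

Then $G$ represents the preorder and $G(\lambda b)=\lambda G(b)$. Its range is a closed half-line or $\mathbb R$. Each set $\{G<c\}$ or $\{G>c\}$ is therefore empty, everything, or the set of elements strictly below or above some element. So $G$ is continuous. Taking $\varphi_\pm(w)=G(w,\pm1)$ proves item 1.

Finally, suppose some $R\in\mathcal R$ has negative determinant. Tolerance and scaling show that $\iota(w,\delta)=(w,-\delta)$ preserves the preorder. Since $\iota$ has order two, the argument of Step 2 gives $\iota b\sim b$. Hence $\varphi_+=\varphi_-$. ∎

**Proof of Corollary 1.** By Theorem 1, $G=\varphi(w)|\delta|$, and $\varphi(u)\ne0$ for some $u$. The garbling $S=\varepsilon I+(1-\varepsilon)\mathbf 1u^\top$ is invertible, and $S^\top w\to u$ as $\varepsilon\to0$. For small $\delta,\delta'>0$, invariance gives
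$$\operatorname{sign}\big(\varphi(w)\delta-\varphi(w')\delta'\big)=\operatorname{sign}\big(\varphi(S^\top w)\delta-\varphi(S^\top w')\delta'\big).$$
If $\delta\ne\delta'$, the right side equals the sign of $\varphi(u)(\delta-\delta')$ for small $\varepsilon$. Letting $\delta'$ approach $\delta$ from both sides gives $\varphi(w)=\varphi(w')$. ∎

**Proof of Corollary 2.** The scores $\det V$ and $(\det V)^2$ give the upper bounds.

For the lower bounds, let $u$ be uniform and put $H(V)=F(V)-F(uq^\top)$. This is a non-zero polynomial of degree at most $T$. By Theorem 1 it vanishes on singular matrices in $\Delta^\circ$, and these include $A^\top B$ for all positive pairs in $\mathcal B$. Proposition 1 gives $H=\det\cdot Q$, so $T\ge C$.

Suppose now that $\varphi_+=\varphi_-$, and let $\det L=-1$. Then $H(w,q,ZL)=H(w,q,Z)$ for small $Z$, and hence identically. It follows that $Q(w,q,ZL)=-Q(w,q,Z)$. If $Z$ is singular, the reflection $L$ along a kernel vector satisfies $ZL=Z$, so $Q(w,q,Z)=0$. Applying Proposition 1 to $Q$ gives $T\ge2C$. ∎

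### B.3 Truthfulness on an Open Set Requires $2C$ Tasks

**Proof of Lemma 1.** Put $R=U^{-1}V$. Then $R\mathbf 1=U^{-1}w=\mathbf 1$. At $V=wq^\top$ we have $R=\mathbf 1q^\top>0$, so $R$ is a garbling for nearby $V$.

For the second claim, take an invertible interior prior $\operatorname{diag}(w^0)P^0$. For $V$ near $w^0q^\top$, apply the same formula with $U=\operatorname{diag}(V\mathbf 1)P^0\in\mathcal P$. The matrix $R$ is again continuous in $V$ and positive at $w^0q^\top$. ∎

**Proof of Lemma 2.** Consider the garbling that reports $j$ in place of $i$ with probability $\varepsilon$. It moves $\varepsilon w_ip_i$ from row $i$ to row $j$. Differentiating the monotonicity inequality at $\varepsilon=0$, and then exchanging $i$ and $j$, gives
$$(g_i-g_j)\cdot p_i\ \ge\ 0\ \ge\ (g_i-g_j)\cdot p_j \tag{3}$$
for all $P$ near $\mathbf 1q^\top$.

Take such a $P$ with $p_i=p_j$. By (3), $(g_i-g_j)\cdot p_i=0$. Next let $z$ have sum zero, and replace $p_i$ by $p_i\pm\varepsilon z$. At the perturbed point, (3) gives $\pm(g_i-g_j)\cdot z\ge0$. Letting $\varepsilon\to0$ shows that $(g_i-g_j)\cdot z=0$ at $P$.

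The vector $p_i$ and the vectors of sum zero span $\mathbb R^m$, so $g_i=g_j$. The identity principle extends this to all $P$ with unit row sums and $p_i=p_j$. ∎

Call a line $w(t)=w^0+tv$ of vectors with sum 1 **generic** if each coordinate $w_l(t)$ has exactly one root $\theta_l$, and these $C$ roots are distinct. Every distribution with at most one zero coordinate lies on a generic line, since $v$ need only avoid finitely many proper subspaces of $\{v:\sum_l v_l=0\}$.

**Proposition 2.** *Suppose every point of a generic line is tight. Then $F_0(q)=F(w(t)q^\top)$ does not depend on $t$. Moreover, with $H(V)=F(V)-F_0(V^\top\mathbf 1)$, the polynomial*
$$h(t)=H\big(\operatorname{diag}(w(t))P\big)$$
*vanishes to second order at each $\theta_l$, for every $P$ with unit row sums. In particular, $h=0$ if $F$ has degree less than $2C$.*

*Proof.* At $w(t)q^\top$ all posteriors are equal, so all $g_l$ equal a common vector $g$. The derivative of $F(w(t)q^\top)$ in $t$ is $\sum_l v_l\,(g\cdot q)=0$. This proves the first claim.

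Fix $l$. Let $X$ be the affine space of matrices whose row sums are $w(\theta_l)$ and whose row $l$ is zero. The other coordinates of $w(\theta_l)$ are non-zero, so each $V\in X$ can be written as $\operatorname{diag}(w(\theta_l))P'$, with $p'_l$ arbitrary. Choosing $p'_l=p'_i$ in (1) gives $g_l=g_i$ at $V$, for each $i$.

Consequently, at a point of $X$, the derivative of $H$ in a direction $Y$ of entry sum zero depends only on the column sums of $Y$. We use this twice.

First, if $V\in X$ has column sums $q$, the segment from $V$ to $w(\theta_l)q^\top$ stays in $X$ and keeps the column sums fixed. So $H$ is constant along it, and $H(V)=0$.

Second, every direction $Y$ of entry sum zero has the same column sums as a direction tangent to $X$: place those column sums in a single row other than $l$. Since $H=0$ on $X$, its differential along $\mathbb A$ vanishes at every point of $X$.

The line $\operatorname{diag}(w(t))P$ lies in $\mathbb A$ and meets $X$ at $t=\theta_l$. Thus $h(\theta_l)=h'(\theta_l)=0$. Finally, $\deg h\le\deg F$, and $h$ has $2C$ roots counted with multiplicity. ∎

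**Proof of Theorem 2.** Let $\mathcal O\subseteq\Delta^\circ$ be an open neighborhood of $V^0=w^0(q^0)^\top$ on which $F$ is monotone.

**Step 1: the degree bound.** By Lemma 2, every $w$ near $w^0$ is tight. By the identity principle, every $w$ is tight. The first calculation in Proposition 2 then applies in every direction, so $F(wq^\top)$ is independent of $w$.

Every positive $w$ lies on a generic line. If $T<2C$, Proposition 2 shows that $H=0$ on $\Delta^\circ$, and hence on $\mathbb A$. This proves item 1.

**Step 2: tied signals give no incentive.** Let $w>0$ and $p_1=p_C$. Move mass from $w_C$ to $w_1$, keeping $P$ fixed. This leaves $q$ unchanged, and the derivative of $F$ is $(g_1-g_C)\cdot p_1=0$. The path ends at a marginal whose only zero coordinate is $w_C$, where $H=0$ by Proposition 2. Hence $H(\operatorname{diag}(w)P)=0$.

**Step 3: neither do their garblings.** Comparing with a constant report shows that $H\ge0$ on $\mathcal O$. Let $B^0$ be obtained from $V^0$ by adding row $C$ to row 1 and deleting row $C$. Let $A^0$ have all $C-1$ rows equal to $w^0$, so that $(A^0)^\top B^0=V^0$.

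Take $(A,B)\in\mathcal B$ near $(A^0,B^0)$. Form $V_B$ by splitting the first row of $B$ into rows 1 and $C$, in the ratio $w^0_1:w^0_C$. Then $V_B\in\mathcal O$, and $H(V_B)=0$ by Step 2.

Let $S$ be the garbling with rows $A_1,\dots,A_{C-1},A_1$. Then $S^\top V_B=A^\top B\in\mathcal O$. Garbling the source preserves $q$, so
$$0\le H(A^\top B)\le H(V_B)=0.$$
Thus $H$ vanishes at $A^\top B$. This point is an interior minimum, so the differential vanishes there too. Proposition 1 gives items 2 and 3. ∎

**Proof of Corollary 3.** By Lemma 1, Theorem 2 applies. Strictness implies $H\ne0$, so $T\ge2C$, and $(\det V)^2$ attains this bound. If $T=2C$, then $Q$ is a constant, which is positive by strictness.

Suppose only $T'$ tasks are shared. The reports on the other tasks have distribution $w$ or $q$, so for fixed $(w,q)$ the polynomial $H$ has degree at most $T'$ in $Z=V-wq^\top$. For some $(w,q)$ it is a non-zero multiple of $(\det Z)^2$, where $Z$ is read as a $(C-1)\times(C-1)$ block. Hence $T'\ge2C-2$.

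Conversely, $\det V$ is unchanged when its last row is replaced by $q^\top$. It can therefore be estimated without bias from $C-1$ shared tasks and one task answered only by the peer. Multiplying two independent estimates attains the bound. ∎

**Proof of Corollary 4.** Fix an annotator, and let the reference be the tuple of the other reports, so that $m=C^{n-1}$. The equilibrium condition says that her score is monotone on a dense subset of $\Delta$. By continuity it is monotone on all of $\Delta$. Apply items 1 and 2 of Theorem 2. ∎

**Proof of Corollary 5.** Here $F_0=0$, so Theorem 2 gives $F=(\det V)^2Q$ and the degree bound. If the degree is at most $2C+1$, then $Q$ is the restriction to $\mathbb A$ of a unique linear form. Permutations are reversible garblings, so $F$, and hence $Q$, is invariant under row and column permutations. The linear form is therefore a multiple of the entry sum, and $Q$ is constant. It is positive because $F\ge0$ on $\Delta$ and $F\ne0$. ∎

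### B.4 Finite Sets of Priors

**Proof of Theorem 3.** For the upper bound it suffices to give a rule with $2K+1$ tasks. Let $w^1,\dots,w^K$ be the source marginals, which are positive because the priors are invertible. Writing $V_i$ for row $i$ of $V$, define
$$f_i(x)=\frac{1-\prod_{k=1}^K(1-x/w_i^k)^2}{x},\qquad F(V)=\sum_i\|V_i\|^2f_i(w_i).$$
Each $f_i$ is a polynomial of degree $2K-1$, so $F$ has degree at most $2K+1$.

Compare $F$ with $J(V)=\sum_{i:w_i>0}w_i\|p_i\|^2$. Since $f_i(x)\le1/x$ for $x>0$, we have $F\le J$ on $\Delta$, with equality when the source marginal is one of the $w^k$. Garbling the source averages posteriors, so $J$ is monotone by Jensen's inequality. For each of the given priors $U$ and all garblings $S,R$,
$$F(S^\top UR)\le J(S^\top UR)\le J(UR)=F(UR).$$

Now take $R=I$. The posteriors of an invertible $U$ are distinct. By strict convexity, the second inequality is an equality only if no report is used by two different signals. The $C$ rows of $S$ then have disjoint non-empty supports in $[C]$, so $S$ is a permutation. Hence $F$ is dominantly truthful.

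For the lower bound, take an invertible prior $\operatorname{diag}(w^0)P^0$ in the open set, and a generic line $w(t)$ through $w^0$. Choose the priors $U^k=\operatorname{diag}(w(t_k))P^0$ for $K$ distinct small values $t_k$. Suppose a dominantly truthful rule on these priors has $T\le K$ and $T<2C$.

By Lemmas 1 and 2, each $w(t_k)$ is tight. For fixed $P$ with $p_i=p_j$, the vector $g_i-g_j$ at $\operatorname{diag}(w(t))P$ is a polynomial in $t$ of degree at most $T-1<K$. It has $K$ roots, so it vanishes identically, and the whole line is tight.

Proposition 2 now gives $F(U^k)=F(w(t_k)q^\top)$, where $q$ is the reference marginal of $U^k$. The right side is the score of ignoring the signal and reporting an independent draw from $w(t_k)$. This garbling is not a permutation, which contradicts strictness. ∎
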